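# Valid inference for hazard ratios when the survival and censoring models are not ultra-sparse

Claude

*Autonomous unpublished manuscript*

**Summary.** Inference on an exposure effect in a high-dimensional Cox model usually rests on ultra-sparsity: the number of relevant covariates must be small relative to $\sqrt n/\log p$. The triple selection theorem of Van Lancker, Dukes and Vansteelandt requires this of three regressions at once, for survival, censoring and exposure. We construct one estimator that is uniformly root-$n$ consistent and asymptotically normal in either of two situations. In the first, the survival model is ultra-sparse, and no model for censoring or exposure is needed. In the second, all three models hold but only the exposure model is ultra-sparse, as in a randomized trial. The survival and censoring models may then both have $n^{1-\nu}$ non-zero coefficients, for any fixed $\nu>0$. Within this range, and for $p$ polynomially larger than $n$, we show that ultra-sparsity of either the survival model or the exposure model is also necessary.

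*Key words:* Causal inference; Cox model; higher-order orthogonality; informative censoring; post-selection inference.

## 1. Introduction

Covariates enter a Cox analysis both to remove confounding and to make censoring non-informative. When they are numerous, any selection or shrinkage method will miss some weak effects. Each missed effect may be harmless, while together they produce a bias larger than the standard error.

Van Lancker, Dukes and Vansteelandt (2021) addressed this by extending the double selection method of Belloni, Chernozhukov and Hansen (2014). They select predictors of survival, of censoring and of the exposure's Schoenfeld residual, and then refit the Cox model. Write $s_\beta$, $s_\eta$ and $s_\gamma$ for the sparsities of these regressions, $p$ for the number of covariates, and $\ell=\log(p\vee n)$. Their Theorem 1 gives asymptotic normality when
$$(s_\beta\vee s_\eta\vee s_\gamma)\,\ell=o(\sqrt n).\tag{1}$$

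The debiased Lasso methods of Fang, Ning and Liu (2017) and Yu, Bradic and Samworth (2021) also need an ultra-sparse survival model. Xia, Nan and Li (2023) avoid exact sparsity of the inverse information, but take $p<n$. Fan et al. (2026) use a cross-fitted, first-order orthogonal score under conditions on products of nuisance errors. Such conditions also underlie work on additive hazards (Hou, Bradic and Xu, 2023), on assumption-lean Cox regression (Vansteelandt et al., 2024) and on marginal hazard ratios (Luo et al., 2025). To our knowledge, none of these results gives root-$n$ inference when the survival and censoring models are both estimated more slowly than $n^{-1/4}$, even in a randomized trial.

Let $s_\delta$ be the sparsity of an ordinary baseline model for the exposure, and fix any integer $k\ge1$. We replace (1) by the requirement that *either*
$$\text{(I)}\quad s_\beta\,\ell=o(\sqrt n),\qquad\text{or}\qquad\text{(II)}\quad s_\delta\,\ell=o(\sqrt n)\ \text{ and }\ (s_\beta\vee s_\eta)\,\ell\le n^{k/(k+1)}.$$
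Condition (I) keeps only the survival part of (1). Condition (II), under which the censoring and exposure models must be correct, is our main contribution. The analyst need not know which condition holds. The proposal has four ingredients.

1. Lasso fits are obtained for survival, censoring and exposure.
2. Each subject's follow-up is converted into a pseudo-outcome. Its mean is log-linear in the exposure and covariates up to an error $o_P(n^{-1/2})$, even when the two Cox fits converge very slowly.
3. The exposure effect is estimated from this log-linear model.
4. If certain balance checks fail, a simpler estimator based on pairs of subjects is reported instead.

Several ideas are borrowed. Identification from durations near zero is classical in frailty models (Elbers and Ridder, 1982; Heckman and Honoré, 1989). Higher-order orthogonality is developed by Mackey, Syrgkanis and Zadik (2018) and Bonhomme, Jochmans and Weidner (2024). Our expansions in iterated integrals are those of Chen (1957) and Fliess (1981). The third ingredient combines the estimating equation of Robins, Mark and Newey (1992) with the auxiliary-sample correction of Wang and Shah (2024). Conditions of the "either/or" type were obtained for uncensored outcomes by Bradic, Wager and Zhu (2019). What we add is the reduction in the second ingredient, carried out with two unknown baseline hazards, together with checks that keep it safe under (I).

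Section 2 explains the source of the bias. Section 3 gives the procedure, its asymptotic properties and a matching impossibility result. Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Motivation

Let $T$ and $C$ be the survival and censoring times, $A$ the exposure and $L\in\mathbb R^p$ the covariates. Put $U=T\wedge C$, $X=(A,L')'$ and $\tilde L=(1,L')'$. For $n$ independent and identically distributed subjects we observe $X$ and, on $[0,\tau]$,
$$R(t)=1(U\ge t),\qquad N_1(t)=1(U\le t,\,T\le C),\qquad N_2(t)=1(U\le t,\,C<T).$$
We assume that $T$ and $C$ are independent given $X$, and write $S(t\mid X)=P(U\ge t\mid X)$. Integrals without limits are over $[0,\tau]$.

The survival model states that $T$ has conditional cumulative hazard
$$W_1\Lambda_1(t),\qquad W_1=e^{\theta'X}=e^{\alpha A+\beta'L}.\tag{2}$$
The target is $\alpha$. The working model for the conditional cumulative hazard of $C$ is
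$$W_2\Lambda_2(t),\qquad W_2=e^{\eta'X}=e^{\eta_1A+\eta_2'L},\tag{3}$$
and the working model for the exposure is
$$E(A\mid L)=\pi(L)=\mu(\delta'\tilde L)=\mu(\delta_0+\delta_1'L).\tag{4}$$
Set $s_\beta=1+\|\beta\|_0$, $s_\eta=1+\|\eta_2\|_0$ and $s_\delta=1+\|\delta_1\|_0$. Write $\Lambda=(\Lambda_1,\Lambda_2)'$ and $dM_j=dN_j-RW_j\,d\Lambda_j$.

The function $\mu$ is known and twice continuously differentiable, with $\mu,\mu',\mu''$ bounded and $\inf_x e^{|x|}\mu'(x)>0$. This includes the logistic model. It also includes the linear model for a bounded exposure, on taking $\mu$ to be the identity on an interval containing the values of $A$.

A heuristic calculation shows where (1) comes from. Suppose that $A$ is binary and randomized, that $L$ is centred, and that all covariate effects are too weak to be selected. To second order, the log ratio of the observed hazards in the two arms at time $t$ is
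$$\alpha-\operatorname{var}(\beta'L)(e^{\alpha}-1)\Lambda_1(t)-\operatorname{cov}(\beta'L,\eta_2'L)(e^{\eta_1}-1)\Lambda_2(t).\tag{5}$$
The second term reflects depletion of high-risk subjects, and the third reflects informative censoring. They can have orders $s_\beta\ell/n$ and $(s_\beta\wedge s_\eta)\ell/n$, respectively. The third persists when $\alpha=0$.

Both terms vanish at time zero, however, and their shapes in time are determined by $\Lambda$. They disappear on integrating (5) against a signed weight that is orthogonal to $\Lambda_1$ and $\Lambda_2$. Their coefficients need not be estimated.

The obstacle is that estimators of $\Lambda$ inherit the bias of the Lasso fits. We will use an estimator whose bias has a special form, so that the required weight can still be found with root-$n$ accuracy.

## 3. Proposal

For simplicity let $n$ be a multiple of 8. Split the sample into four equal folds, and let $\mathbb E_r$ denote the average over fold $r$. Divide each fold into $n/8$ pairs, without reference to the data, and let $\mathbb E_r^{\rm p}$ denote the average over those pairs.

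The tuning parameters are the integer $k$, a constant $B$ and the penalty $\lambda=K_0\sqrt{\ell/n}$. We write $\mathbf e_1$ for the first unit vector. If an optimization problem below has no solution, its output may be defined arbitrarily.

### 3.1 A Simple Approach Based on Pairs

For a pair $(i,i')$ put $D=X_i-X_{i'}$. Let $I=1$ if one member has an observed event by time $\tau$ while the other is at risk. Let $O=1$ if that member is $i$. Both indicators are zero otherwise. Under (2),
$$P(I=1,O=1\mid X_i,X_{i'})=e^{\theta'X_i}\int S(t\mid X_i)S(t\mid X_{i'})\,d\Lambda_1(t).$$
Hence $P(O=1\mid I=1,D)=\operatorname{expit}(\theta'D)$, whatever the censoring distribution. This is the paired partial likelihood of Holt and Prentice (1974). We debias it in the manner of Javanmard and Montanari (2014); see also Cai, Guo and Ma (2023).

1. Obtain $\hat\theta=(\hat\alpha,\hat\beta')'$ by minimizing $\mathbb E_1^{\rm p}[I\{\log(1+e^{\vartheta'D})-O\vartheta'D\}]+\lambda\|\vartheta\|_1$.
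2. Put $\hat v=I\operatorname{expit}'(\hat\theta'D)$. Choose one weight $h$ for each pair in fold 4 to minimize $\mathbb E_4^{\rm p}(h^4)$, subject to $\|\mathbb E_4^{\rm p}(h\hat vD)-\mathbf e_1\|_\infty\le\lambda$.
3. Set
$$\check\alpha_{\rm P}=\hat\alpha+\mathbb E_4^{\rm p}[hI\{O-\operatorname{expit}(\hat\theta'D)\}],\qquad \hat\Sigma_{\rm P}^2=8\,\mathbb E_4^{\rm p}(h^2\hat v).$$

This estimator is valid under (I). Condition (II) needs a different construction.

### 3.2 Extrapolation to Time Zero

Let $G=(G_1,G_2)'$ be a pair of non-decreasing, right-continuous functions starting at zero. For words $w$ in the letters $\{1,2\}$, define the iterated integrals
$$\sigma^G_\emptyset=1,\qquad \sigma^G_{wj}(t)=\int_0^t\sigma^G_w(u-)\,dG_j(u).$$
Let $|w|$ be the length of $w$. Let $\|\omega\|_v$ be the supremum norm of a function $\omega$ plus its total variation. Define
$$Q_k(\omega,G)=\|\omega\|_v+\sqrt n\sum_{|w|\le k}\left|\int\omega\,d\sigma^G_{w1}-1(w=\emptyset)\right|.$$
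When $Q_k$ is bounded, integration against $\omega\,dG_1$ nearly evaluates each $\sigma_w^G$, $|w|\le k$, at time zero.

The procedure is as follows.

1. **Survival and censoring.** Obtain $\hat\theta$ as above. Obtain $\hat\eta$ in the same way, with $N_2$ in place of $N_1$. Put $\hat W=(e^{\hat\theta'X},e^{\hat\eta'X})'$ and
$$\chi=1\{\max(|\hat\alpha|,|\hat\eta_1|,|\hat\beta'L|,|\hat\eta_2'L|)\le B\}.$$

2. **Exposure.** Let $\hat\delta$ minimize $\mathbb E_2[\chi\{\int_0^{\vartheta'\tilde L}\mu(x)dx-A\vartheta'\tilde L\}]+\lambda\|\vartheta\|_1$. Put
$$\hat\pi=\mu(\hat\delta'\tilde L),\qquad q=\chi(A-\hat\pi),\qquad \dot\pi=\chi\mu'(\hat\delta'\tilde L).$$

3. **Baseline hazards.** Starting from $\hat\Lambda(0)=0$, compute forward in time
$$V(t)=\chi\exp\Big[\sum_{j=1}^2\hat W_j\{\hat\Lambda_j(t-)\wedge B\}\Big],\qquad d\hat\Lambda_j(t)=\frac{\mathbb E_2\{V(t)\hat W_j^{-1}dN_j(t)\}}{\mathbb E_2\{V(t)R(t)\}},$$
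with $0/0=0$. On $\{\chi=1\}$, $V(t)$ is a fitted inverse probability of being at risk.

4. **Time weight.** Let $\omega$ minimize $Q_k(\omega,\hat\Lambda)$ subject to $\|\omega\|_v\le B$. Step functions on the event times suffice, so this is a linear program. Define
$$Y=\int\omega V\{\hat W_1^{-1}dN_1-R\,d\hat\Lambda_1\},\qquad Z(a)=e^{(\hat\alpha-a)A}(\chi+Y)-\chi.$$

5. **Estimation.** For each $a$ in $\mathcal A=\{a\in n^{-1}\mathbb Z:|a-\hat\alpha|\le1/\log n\}$, let $\hat b_a$ minimize
$$\tfrac12\mathbb E_4\{\dot\pi(b'\tilde L)^2\}-b'\mathbb E_3\{\dot\pi\tilde LZ(a)\}+\lambda\|b\|_1.\tag{6}$$
Put $\Psi(a)=\mathbb E_4[q\{Z(a)-\hat b_a'\tilde L\}]$. Let $\check\alpha_{\rm E}$ minimize $|\Psi|$ over $\mathcal A$, and set
$$\hat\Sigma_{\rm E}^2=4\,\mathbb E_4(q^2Y^2)/\{\mathbb E_4(qA)\}^2.$$

6. **Checks.** Put $\bar X(t)=\mathbb E_2(VRX)/\mathbb E_2(VR)$ and $\Gamma=\int\omega VR(X-\bar X)\,d\hat\Lambda_1$. Let $\mathcal G$ be the event that
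$$\min\big[\mathbb E_2\{\chi R(\tau)\},\ \mathbb E_3(qA),\ \mathbb E_3(q^2Y^2)\big]\ge1/B,\tag{7}$$
$$\|\mathbb E_3(q\tilde L)\|_\infty\vee\|\mathbb E_3\{q(\Gamma-A\mathbf e_1)\}\|_\infty\le B\lambda,\tag{8}$$
$$\sup_t|\mathbb E_3\{qV(t)R(t)\}|\le1/\log n.\tag{9}$$
Report $(\check\alpha,\hat\Sigma)=(\check\alpha_{\rm E},\hat\Sigma_{\rm E})$ on $\mathcal G$, and $(\check\alpha_{\rm P},\hat\Sigma_{\rm P})$ otherwise.

#### 3.2.1 Intuition for the Extrapolation

Under (II), $\hat\Lambda$ need not be root-$n$ consistent for $\Lambda$. It is, however, within $O_P(n^{-1/2})$ of a path $H$ that solves a differential equation driven by $\Lambda$. The weights in Step 3 make all non-constant terms of this equation small. As a result, the errors caused by the Lasso fits can be expanded, to any order, in the iterated integrals of $H$. These integrals are estimable at the root-$n$ rate, and Step 4 removes them.

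Lemma 4 in the Appendix makes this precise. For a scalar $\hat\kappa$ close to one,
$$E(\chi+Y\mid X)=\chi\hat\kappa\,e^{(\theta-\hat\theta)'X}+o_P(n^{-1/2}).$$
Thus $E\{Z(\alpha)\mid X\}$ is essentially a function of $L$ alone, and is therefore orthogonal to $A-\pi(L)$. The correction (6) deals with estimation of $\pi$.

**Remark 1 (Role of the checks).** If (3) or (4) is wrong, the preceding argument fails. Under (I), however, only first-order errors in $\hat\theta$ and $\hat\Lambda_1$ matter. Conditions (8) and (9) verify directly that the estimating equation is insensitive to them.

**Remark 2 (Model for exposure).** Model (4) is the baseline model used in the "poor man's approach" of Van Lancker et al. (2021). Their theorem instead assumes sparsity of a regression within risk sets, whose coefficients depend on the survival and censoring distributions. We assume nothing about that regression.

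#### 3.2.2 Asymptotic Properties

The law of the data, including $p$, may change with $n$. The constants $K\ge1$ and $k$, and the function $\mu$, are fixed. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm.

**Assumption 1.**

- Model (2) holds with $\|\theta\|_2\le K$, and $T$ and $C$ are independent given $X$. The function $\Lambda_1$ is continuous, with $\Lambda_1(0)=0$ and $K^{-1}\le\Lambda_1(\tau)\le K$.
- The exposure takes values in the closure of $\mu(\mathbb R)$. For every unit vector $v$, $\|v'X\|_{\psi_2}\le K$ and $\operatorname{var}(v'X)\ge K^{-1}$.
- $E\{-\log P(C\ge\tau\mid X)\}\le K$.

**Assumption 2.** Models (3) and (4) hold with $\|\eta\|_2\vee\|\delta\|_2\le K$ and $E\{\operatorname{var}(A\mid L)\}\ge K^{-1}$. The function $\Lambda_2$ is continuous, with $\Lambda_2(0)=0$ and $K^{-1}\le\Lambda_2(\tau)\le K$.

**Assumption 3.** There is a function $\omega^*$ with $Q_{2k}(\omega^*,\Lambda)\le K$.

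Provided that events can occur from the start of follow-up, Assumption 3 only limits how the baseline hazards may drift with $n$.

**Proposition 1 (Baseline Hazards).** *Let $\Lambda$ be any fixed continuous pair with $\Lambda_1(t)>0$ for all $t>0$. Then Assumption 3 holds for all $n$, with $K$ depending only on $\Lambda$ and $k$. It also holds with a common $K$ for all Weibull pairs whose shapes and scales lie in a compact subset of $(0,\infty)$.*

In particular, the baseline hazards need not be smooth, and they may be proportional to each other.

**Theorem 1 (Estimation and Inference Beyond Ultra-Sparsity).** *Fix a sequence $\iota_n\to0$ and define two classes of laws.*

- *$\mathcal P_n^{\rm I}$: Assumption 1 holds and $s_\beta\ell\le\iota_n\sqrt n$.*
- *$\mathcal P_n^{\rm II}$: Assumptions 1–3 hold, $s_\delta\ell\le\iota_n\sqrt n$ and $(s_\beta\vee s_\eta)\ell\le n^{k/(k+1)}$.*

*Take $B$ sufficiently large in terms of $(K,k,\mu)$, and then $K_0$ sufficiently large. Along every sequence $P_n\in\mathcal P_n^{\rm I}\cup\mathcal P_n^{\rm II}$,*
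$$\hat\Sigma^{-1}\sqrt n(\check\alpha-\alpha)\xrightarrow{d}N(0,1),\qquad \hat\Sigma+\hat\Sigma^{-1}=O_{P_n}(1).$$
*If $P_n\in\mathcal P_n^{\rm II}$, then also $P_n(\mathcal G)\to1$ and*
$$\check\alpha-\alpha=\frac{\mathbb E_4\big[\{A-\pi(L)\}\int\omega V\hat W_1^{-1}dM_1\big]}{E\{\chi\operatorname{var}(A\mid L)\}}+o_{P_n}(n^{-1/2}),\tag{10}$$
*where the expectation holds the fitted function $\chi$ fixed.*

For example, consider a randomized trial with $p$ polynomial in $n$ and $s_\beta=s_\eta=n^{0.9}$. Here $s_\delta=1$, and the theorem applies with $k=10$. The Lasso rate for both Cox models is only $n^{-0.05}\sqrt{\log n}$. No minimum signal strength is assumed, and the distribution of $L$ is unknown.

**Corollary 1 (Uniform Validity).** *Under the conditions of Theorem 1,*
$$\lim_{n\to\infty}\ \sup_{P\in\mathcal P_n^{\rm I}\cup\mathcal P_n^{\rm II}}\ \sup_{x\in\mathbb R}\big|P\{\hat\Sigma^{-1}\sqrt n(\check\alpha-\alpha)\le x\}-\Phi(x)\big|=0.$$
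*Wald tests and intervals therefore have their nominal asymptotic level uniformly, and the intervals have length $O_P(n^{-1/2})$ uniformly.*

The remaining ultra-sparsity requirement cannot be removed.

**Theorem 2 (Sharpness).** *Let $\mu=\operatorname{expit}$, let $K$ be sufficiently large in terms of $k$, and let $p\ge n^{1+\nu}$ for some $\nu>0$. Take integer sequences $\bar s_\beta,\bar s_\eta,\bar s_\delta\ge2$ with $(\bar s_\beta\vee\bar s_\eta)\log p\le n^{k/(k+1)}$. Let $\mathcal Q_n$ consist of the laws satisfying Assumptions 1–3 with sparsities at most $\bar s_\beta,\bar s_\eta,\bar s_\delta$.*

*There exist statistics $\tilde\alpha$ and $\tilde\Sigma>0$ such that $\tilde\Sigma^{-1}\sqrt n(\tilde\alpha-\alpha)\xrightarrow{d}N(0,1)$ and $\tilde\Sigma=O_{P_n}(1)$ along every sequence $P_n\in\mathcal Q_n$ if and only if*
$$(\bar s_\beta\wedge\bar s_\delta)\log p=o(\sqrt n).$$

In this range, the maximum of three sparsities in (1) is thus replaced by the minimum of two. The sparsity of the censoring model does not enter the threshold.

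## 4. Discussion

Errors in the survival and censoring fits distort the risk sets gradually, and under proportional hazards they do so in a structured way. We have shown that this distortion can be removed to any order without knowing the baseline hazards. Confounding is already present at time zero and cannot be removed by weighting over time. This is why the exposure model remains in the threshold of Theorem 2 while the censoring model does not.

The results concern a new estimator, and they do not extend the range of validity of triple selection itself. We make no efficiency claim. Sample splitting, trimming and extrapolation all cost precision, and the variance may grow quickly with $k$. When (1) is credible, triple selection may give much shorter intervals.

Our regularity conditions also differ from the bounded-covariate conditions common in this literature. We allow unbounded covariates and relative risks, but require a bounded exposure and a sub-Gaussian design. The tuning constants must be large relative to $K$, which under (II) depends on the baseline hazards. Their practical choice and the finite-sample behaviour of the method have not been studied here.

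## Appendix: Proofs

### A.1 Preliminaries

By passing to subsequences, it suffices to treat a sequence in $\mathcal P_n^{\rm I}$ (case I) or in $\mathcal P_n^{\rm II}$ (case II). In both cases $\ell=o(\sqrt n)$.

"Whp" means with probability tending to one. The symbols $E$ and $\|\cdot\|_{L^m}$ refer to a new observation, with all fitted quantities held fixed. Constants in $\lesssim$ do not depend on $n$ or on the law. We use the Hoeffding, Bernstein, Doob, symmetrization and contraction inequalities in their standard forms (see Ledoux and Talagrand, 1991; Vershynin, 2018).

Three facts recur. First, take at most $(p\vee n)^4$ functions $f_j$ that are determined by earlier folds and have bounded sub-exponential norms. Bernstein's inequality gives
$$\max_j|(\mathbb E_r-E)f_j|\lesssim\sqrt{\ell/n}\quad\text{whp},\tag{A.1}$$
and likewise for averages over pairs. In our applications, the constants in (A.1) and in Lemma 2(b) below do not depend on $K_0$. We choose $K_0$ so that each of the finitely many resulting errors is at most $\lambda/4$.

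Second, if $G$ is right-continuous and of bounded variation with $G(0)=0$, integration by parts gives
$$\Big|\int f\,dG\Big|\le\|f\|_v\|G\|_\infty.\tag{A.2}$$

Third, for a sub-Gaussian vector $D$, a unit vector $v$ and any event $\mathcal N$,
$$E\{(v'D)^21_{\mathcal N}\}\lesssim P(\mathcal N)^{1/2}.\tag{A.3}$$

**Lemma 1.** *Whp, $\|\hat\theta-\theta\|_2\lesssim\sqrt{s_\beta}\lambda$ and $\|\hat\theta-\theta\|_1\lesssim s_\beta\lambda$. In case II the corresponding bounds hold for $\hat\eta$ and $\hat\delta$, and $\|E(q\tilde L)\|_\infty\le2\lambda$ whp.*

*Proof.* Each fit is a Lasso for a generalized linear model with bounded response, sub-Gaussian regressor $D$ and inclusion indicator $I$. For the exposure fit, $(D,I)=(\tilde L,\chi)$.

We first show that $E\{I(v'D)^2\}\gtrsim1$ for unit $v$. For the survival pairs,
$$P(I=1\mid X_i,X_{i'})\ge e^{\theta'X_i}\Lambda_1(\tau)S(\tau\mid X_i)S(\tau\mid X_{i'}).$$
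By Assumption 1, minus the logarithm of this conditional probability has bounded mean. The probability is therefore bounded below outside an event of arbitrarily small fixed probability. Since $E(v'D)^2\ge2/K$, (A.3) gives the claim. The same argument covers the censoring pairs in case II.

For the exposure fit, Assumption 1 gives $E(v'\tilde L)^2\gtrsim1$. Once the first two fits are known to be consistent, Chebyshev's inequality gives
$$E(1-\chi)\le c(K)/B^2\quad\text{whp in case II}.\tag{A.4}$$
Hence (A.3) applies for large $B$.

The rates now follow by the usual restricted convexity argument (Negahban et al., 2012). Let $\vartheta$ be the true coefficient, with support $\mathcal S$ of size at most $s$. By (A.1), the gradient of the loss at $\vartheta$ has maximum norm at most $\lambda/2$ whp.

Put $v=(\hat\vartheta-\vartheta)/(1\vee\|\hat\vartheta-\vartheta\|_2)$, and let $\mathcal E(v)$ be the first-order Taylor remainder of the loss. By convexity, the penalized loss at $\vartheta+v$ does not exceed that at $\vartheta$. Thus
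$$0\le\mathcal E(v)\le\tfrac32\lambda\|v_{\mathcal S}\|_1-\tfrac12\lambda\|v_{\mathcal S^c}\|_1.$$
If $v\ne0$, the unit vector $u=v/\|v\|_2$ therefore has $\|u\|_1\le4\sqrt s$. For any fixed $x$, the derivative of the mean function is bounded below on $[-x-1,x+1]$, so
$$\mathcal E(v)\gtrsim\|v\|_2^2\times\text{the sample mean of }\ I\,1(|\vartheta'D|\le x)\{(u'D)^2\wedge1\}.$$
For large fixed $x$, the corresponding expectation is bounded below uniformly in $u$. This follows from (A.3) with $\mathcal N=\{|\vartheta'D|\vee|u'D|>x\}$. By symmetrization and contraction, the expected supremum of the sampling error over $\|u\|_1\le4\sqrt s$ is $O(\sqrt{s\ell/n})=o(1)$.

It follows that $\|v\|_2\lesssim\sqrt s\lambda=o(1)$ whp. Consequently $v=\hat\vartheta-\vartheta$, and both rates hold.

For the last claim, optimality of $\hat\delta$ gives $\|\mathbb E_2(q\tilde L)\|_\infty\le\lambda$. With $v=\delta-\hat\delta$,
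$$q\tilde L=\chi(A-\pi)\tilde L+\chi\mu'(\delta'\tilde L)\tilde L\tilde L'v+O\{(v'\tilde L)^2\}\tilde L.$$
Apply $\mathbb E_2-E$. By (A.1), the first two terms contribute at most $\lambda/4$ and $\lambda\|v\|_1=o(\lambda)$. All observed covariates are $O(\sqrt\ell)$ whp, so the third contributes
$$O\{\sqrt\ell(\|v\|_2^2+\lambda\|v\|_1^2)\}=O(\sqrt\ell\,s_\delta\lambda^2)=o(\lambda).\qquad\square$$

**Lemma 2.** *For $r\in\{2,3\}$ and a function $f(X)$ determined by earlier folds, put*
$$\mathcal D(f)=\sup_{t\le\tau,\ y\in[0,B]^2}\big|(\mathbb E_r-E)\{f\chi e^{\hat W'y}R(t)\}\big|.$$

*(a) If $\|f\|_{L^2}\lesssim1$, then $\mathcal D(f)=O_P(n^{-1/2})$.*

*(b) Whp, $\mathcal D(1)\vee\max_j\mathcal D(X_j)\lesssim\sqrt{\ell/n}$, where $X_j$ is the $j$th coordinate of $X$.*

*Proof.* Expand $e^{\hat W'y}$ in powers of $y$, and symmetrize each coefficient with Rademacher signs $\varepsilon_i$. After ordering subjects by decreasing $U_i$, the supremum in $t$ is bounded by a maximum of partial sums. Apply Doob's inequality given the data. Then use contraction to remove the bounded factors $\chi\hat W_1^{j_1}\hat W_2^{j_2}$, and sum the series by Minkowski's inequality.

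For every $m\ge2$, the $m$th moment norm of $\mathcal D(f)$ is thus at most a constant, independent of $m$, times that of $\mathbb E_r(\varepsilon f)$. Taking $m=2$ proves (a). For sub-Gaussian $f$ the latter norm is $O(\sqrt{m/n})$. Taking $m=\ell$, Markov's inequality and a union bound prove (b). $\square$

From now on we condition on fold 1 and assume its bounds from Lemma 1. Put
$$\Delta=\theta-\hat\theta,\qquad d_j=W_j/\hat W_j-1,\qquad \epsilon_\beta=\sqrt{s_\beta\ell/n},\qquad \epsilon=n^{-1/(2k+2)}.$$
Then $\epsilon^{k+1}=n^{-1/2}$, and $\epsilon_\beta\le\epsilon$ for large $n$. Sub-Gaussianity gives $\|d_1\|_{L^m}\lesssim\epsilon_\beta$ for every fixed $m$. In case II it also gives $\|d_2\|_{L^m}\lesssim\epsilon$.

All statements about Steps 3–6 are made on the event $\mathcal R=\{\mathbb E_2(\chi R(\tau))\ge1/B\}$, which contains $\mathcal G$. On this event $\hat\Lambda(\tau)$ and $Y$ are bounded by constants. In case II, $\mathcal R$ holds whp for large $B$, by (A.4) and the bound $E\{R(\tau)\}\gtrsim1$ from Jensen's inequality.

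For $j=1$, and in case II also for $j=2$, Step 3 gives
$$d\hat\Lambda_j=(1+\bar d_j)\,d\Lambda_j+d\mathcal M_j,\tag{A.5}$$
where
$$\bar d_j=\frac{\mathbb E_2(VRd_j)}{\mathbb E_2(VR)},\qquad d\mathcal M_j=1\{\mathbb E_2(\chi R)\ge1/B\}\frac{\mathbb E_2(V\hat W_j^{-1}dM_j)}{\mathbb E_2(VR)}.$$
Use the filtration of fold 2 in which all its values of $X$ are known at time zero. Then $\hat\delta$ is known at time zero, and $V$ and $\bar d_j$ are predictable. The process $\mathcal M_j$ is a martingale with $d\langle\mathcal M_j\rangle\lesssim n^{-1}\mathbb E_2(W_j)\,d\Lambda_j$.

If $f$ is predictable and bounded by a number $b$, then (A.2) and Doob's inequality give
$$\Big|\int\omega f\,d\mathcal M_j\Big|\le B\sup_t\Big|\int_0^tf\,d\mathcal M_j\Big|,\quad\text{whose second moment is }O(b^2/n).\tag{A.6}$$
This does not require $\omega$ to be predictable. When $|f|\le b$ holds only on some event, we apply (A.6) to $f$ truncated at $\pm b$.

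Since $\|\bar d_j\|_\infty\lesssim\mathbb E_2|d_j|$, we obtain whp
$$\|\bar d_1\|_\infty+\|\hat\Lambda_1-\Lambda_1\|_\infty\lesssim\epsilon_\beta.\tag{A.7}$$
In case II the same holds for $j=2$, with $\epsilon$ in place of $\epsilon_\beta$.

Let $Y^0=\int\omega V\hat W_1^{-1}dM_1$, which has mean zero given $X$. Then
$$Y-Y^0=\int\omega VR\{(1+d_1)d\Lambda_1-d\hat\Lambda_1\}.$$
Both $V$ and $R$ are bounded and monotone in $t$. Hence (A.2) and (A.7) give
$$\|Y-Y^0\|_{L^2}+\|E(Y\mid X)\|_{L^2}\lesssim\epsilon_\beta\quad\text{whp}.\tag{A.8}$$
Finally, put $\hat\rho(t)=V(t)S(t\mid X)$. Using (A.5) to eliminate $d\Lambda_1$ gives the exact identity
$$E(Y\mid X)=\int\omega\hat\rho\,\frac{d_1-\bar d_1}{1+\bar d_1}\,d\hat\Lambda_1-\int\omega\hat\rho\,\frac{1+d_1}{1+\bar d_1}\,d\mathcal M_1.\tag{A.9}$$

### A.2 The Pseudo-Outcome in Case II

For $z$ in $\mathcal Z=[0,K\epsilon]^2\times[-1,1]^2$, define
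$$\xi=\chi\Big(-\frac{\hat W_1d_1}{\epsilon},-\frac{\hat W_2d_2}{\epsilon},\hat W_1,\hat W_2\Big)',\qquad \rho(z)=\chi e^{\xi'z},\qquad g_j(z)=\frac{E\{\rho(z)d_j\}}{\epsilon E\{\rho(z)\}}.$$
All moments of $\|\xi\|_2$ are bounded. Because $d_j>-1$, the exponent $\xi'z$ is bounded above on $\mathcal Z$. Derivatives of $\rho$ of order $m$ are therefore bounded by a constant times $\|\xi\|_2^m$. Jensen's inequality and (A.4) give $E\{\rho(z)\}\gtrsim1$.

Write $|F|_m$ for the largest supremum norm on $\mathcal Z$ of the derivatives of $F$ of order at most $m$. The preceding bounds show that $|g_j|_m\lesssim1$ for every fixed $m$.

Put $\hat z(t)=(\epsilon\Lambda(t),\hat\Lambda(t-)-\Lambda(t))$. By (A.7), whp $\hat z$ stays in $\mathcal Z$, $\|\hat z\|_\infty\lesssim\epsilon$, and the cap $B$ in Step 3 is inactive. Since $S=\exp(-W_1\Lambda_1-W_2\Lambda_2)$, we then have
$$\hat\rho(t)=\rho\{\hat z(t)\},\qquad |\hat\rho(t)-\chi|\lesssim\epsilon\|\xi\|_2.\tag{A.10}$$
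Lemma 2(a), applied with $f=1$ and $f=d_j/\epsilon$, gives
$$\|\bar d_j-\epsilon g_j(\hat z)\|_\infty=O_P(\epsilon n^{-1/2}).\tag{A.11}$$

**Lemma 3 (Evaluation at Time Zero).** *There is a random variable $\zeta_n=O_P(n^{-1/2})$ such that, whp and simultaneously for all smooth $F$ on $\mathcal Z$,*
$$\Big|\int\omega F(\hat z)\,d\hat\Lambda_1-F(0)\Big|\le\zeta_n|F|_{k+1}.$$

*Proof. Step 1: the path estimated by $\hat\Lambda$.* Define $H$ by $H(0)=0$ and
$$dH_j=\{1+\epsilon g_j(z)\}\,d\Lambda_j,\qquad z(t)=(\epsilon\Lambda(t),H(t)-\Lambda(t)).\tag{A.12}$$
For large $n$, the integral equation for $H-\Lambda$ is a contraction on continuous paths in $[-1,1]^2$, with contraction constant $O(\epsilon)$. So $H$ exists and is unique. Also, $1/2\le1+\epsilon g_j\le2$ on $\mathcal Z$.

Subtracting (A.12) from (A.5), and using (A.6) and (A.11), gives
$$\|\hat\Lambda-H\|_\infty\le O(\epsilon)\|\hat\Lambda-H\|_\infty+O_P(n^{-1/2}).$$
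Hence $\|\hat\Lambda-H\|_\infty=O_P(n^{-1/2})$. Next,
$$\sigma_{wj}^{\hat\Lambda}(t)-\sigma_{wj}^H(t)=\int_0^t(\sigma_w^{\hat\Lambda}-\sigma_w^H)(u-)\,d\hat\Lambda_j(u)+\int_0^t\sigma_w^H\,d(\hat\Lambda_j-H_j).$$
Induction and (A.2) give $\|\sigma_w^{\hat\Lambda}-\sigma_w^H\|_\infty=O_P(n^{-1/2})$ for each fixed $w$. Another use of (A.2) yields
$$\sup_{\|f\|_v\le B}|Q_k(f,\hat\Lambda)-Q_k(f,H)|=O_P(1).\tag{A.13}$$

*Step 2: expansion along either path.* Put $\mathcal L_j=\partial_j+g_j\partial_{j+2}$. The chain rule gives
$$dF(z)=\epsilon\sum_{j=1}^2(\mathcal L_jF)(z)\,d\Lambda_j=\epsilon\sum_{j=1}^2\frac{\mathcal L_jF}{1+\epsilon g_j}(z)\,dH_j.$$
Iterate either identity $k+1$ times. For both $G=\Lambda$ and $G=H$ we obtain, uniformly in $t$,
$$F\{z(t)\}=F(0)+\sum_{1\le|w|\le k}\epsilon^{|w|}c_w^G(F)\,\sigma_w^G(t)+O(n^{-1/2}|F|_{k+1}),\tag{A.14}$$
where $|c_w^G(F)|\lesssim|F|_{k+1}$.

*Step 3: a suitable weight exists.* Fix $w$ with $|w|\le k$. In $\int\omega^*d\sigma^H_{w1}$, replace each $dH_j$ using (A.12). Then expand each factor $1+\epsilon g_j(z)$ by (A.14) with $G=\Lambda$.

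Since $\Lambda$ is continuous, integration by parts shows that $\sigma_u^\Lambda\sigma_v^\Lambda$ is a sum of iterated integrals of length $|u|+|v|$. A term in which the inserted words have total length $r$ is therefore a combination of integrals $\int\omega^*d\sigma^\Lambda_{v1}$ with $|v|=|w|+r$. Its coefficients are $O(\epsilon^r)$.

The terms with $r>k$ are $O(n^{-1/2})$, as are the remainders from (A.14). If $r\le k$ and $|w|+r\ge1$, then $1\le|v|\le2k$, and the term is $O(n^{-1/2})$ by Assumption 3. Only the term with $|w|=r=0$ remains. Writing $\kappa=\{1+\epsilon g_1(0)\}^{-1}$, we conclude that
$$\int\kappa\omega^*\,d\sigma^H_{w1}=1(w=\emptyset)+O(n^{-1/2}).$$
Thus $Q_k(\kappa\omega^*,H)=O(1)$, and $\|\kappa\omega^*\|_v\le2K\le B$. Minimality of $\omega$ and (A.13) imply $Q_k(\omega,H)=O_P(1)$.

*Step 4: conclusion.* Integrate (A.14), with $G=H$, against $\omega\,dH_1$. By Step 3,
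$$\Big|\int\omega F(z)\,dH_1-F(0)\Big|\le O_P(n^{-1/2})|F|_{k+1},$$
where the random factor does not depend on $F$. Finally,
$$\|F(\hat z)-F(z)\|_\infty\lesssim|F|_1\|\hat\Lambda-H\|_\infty,\qquad \|\omega F(z)\|_v\lesssim|F|_1.$$
By (A.2), replacing $(z,H_1)$ with $(\hat z,\hat\Lambda_1)$ costs $O_P(n^{-1/2})|F|_1$. $\square$

**Lemma 4 (Reduction to a Log-Linear Model).** *For a scalar $\hat\kappa=1+O_P(\epsilon)$,*
$$\big\|E(\chi+Y\mid X)-\chi\hat\kappa e^{\Delta'X}\big\|_{L^2}=O_P(\epsilon n^{-1/2}).$$

*Proof.* In the first integral of (A.9), replace $\bar d_1$ by $\epsilon g_1(\hat z)$. By (A.11), this costs $O_P(\epsilon n^{-1/2})$ in $L^2$. For each value of $X$, apply Lemma 3 to
$$F_X(z)=\rho(z)\frac{d_1-\epsilon g_1(z)}{1+\epsilon g_1(z)}.$$
Here $|F_X|_{k+1}\lesssim\epsilon(1+\|\xi\|_2)^{k+2}$. The first integral therefore equals $F_X(0)=\chi\{\kappa(1+d_1)-1\}$, up to $O_P(\epsilon n^{-1/2})$ in $L^2$.

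For the second integral, (A.7) and (A.10) give whp, for all $t$ and $X$,
$$\Big|\hat\rho\,\frac{1+d_1}{1+\bar d_1}-\chi\Big|\lesssim\epsilon(1+\|\xi\|_2)^2.$$
For fixed $X$, the process inside the absolute value is predictable. Apply (A.6) and integrate over $X$. The second integral equals $\chi\int\omega\,d\mathcal M_1$, again up to $O_P(\epsilon n^{-1/2})$ in $L^2$.

Put $\hat\kappa=\kappa-\int\omega\,d\mathcal M_1$. The result follows because $1+d_1=e^{\Delta'X}$ and $\|d_1\int\omega\,d\mathcal M_1\|_{L^2}=O_P(\epsilon n^{-1/2})$. $\square$

### A.3 Proof of Theorem 1 and Corollary 1

**Part 1: the pair estimator in case I.** By the proof of Lemma 1 and (A.3), the matrix $\Omega=E(\hat vDD')$ has smallest eigenvalue bounded below. The weights $\mathbf e_1'\Omega^{-1}D$ are therefore sub-Gaussian. By (A.1) they are feasible whp, so $\mathbb E_4^{\rm p}(h^4)=O_P(1)$.

Taylor's theorem gives
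$$\check\alpha_{\rm P}-\alpha=\mathbb E_4^{\rm p}[hI\{O-\operatorname{expit}(\theta'D)\}]+O\big[\lambda\|\Delta\|_1+\mathbb E_4^{\rm p}\{|h|(\Delta'D)^2\}\big].$$
The remainder is $O_P(s_\beta\lambda^2)=o_P(n^{-1/2})$.

Condition on folds 1–3 and on all values of $(I,D)$ in fold 4. The leading summands are then independent and centred, with average variance $\mathbb E_4^{\rm p}(h^2\hat v)+o_P(1)$. The first coordinate of the constraint, together with boundedness of $A$, gives
$$1-\lambda\lesssim\{\mathbb E_4^{\rm p}(h^2\hat v)\}^{1/2}.$$
Lyapunov's theorem now shows that the studentized estimator is asymptotically standard normal, conditionally on folds 1–3. Also, $\hat\Sigma_{\rm P}+\hat\Sigma_{\rm P}^{-1}=O_P(1)$.

**Part 2: the checks pass in case II.** In both cases, Lemma 2(b) shows that $\sup_t\|\bar X(t)\|_\infty\lesssim1$ whp on $\mathcal R$. The coordinates of $q\Gamma$ are then sub-Gaussian. By (A.1) and Lemma 2(a), whp
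$$\text{the averages in (8) and (9) are within }\lambda\text{ and }1/(2\log n)\text{, respectively, of their means.}\tag{A.15}$$

Now assume case II. We have already shown that $\mathcal R$ holds whp. Next, $E(qA)=E\{\chi\operatorname{var}(A\mid L)\}+o_P(1)$. By (A.4), this is bounded below independently of all large $B$.

Lemma 3 with $F=1$, together with (A.2) and (A.7), gives $\int\omega\,d\Lambda_1=1+o_P(1)$. Hence $\int\omega^2d\Lambda_1\ge K^{-1}-o_P(1)$. Using (A.8), (A.10) and $V^2S\ge\hat\rho$,
$$E(q^2Y^2)=E\Big(q^2\int\omega^2V^2S\,\frac{W_1}{\hat W_1^2}\,d\Lambda_1\Big)+o_P(1)\ge K^{-1}E\{\chi(A-\pi)^2/W_1\}-o_P(1).$$
By Cauchy–Schwarz and (A.4), this too is bounded below independently of all large $B$. Thus (7) holds whp.

For (8), define
$$F_j(z)=E\{q\rho(z)X_j\}-E\{q\rho(z)\}\frac{E\{\rho(z)X_j\}}{E\{\rho(z)\}}.$$
Then $\max_j|F_j|_{k+1}\lesssim1$. By Lemma 2(b), whp and for every $j$, $E(q\Gamma_j)$ is within $\lambda/4$ of $\int\omega F_j(\hat z)\,d\hat\Lambda_1$. By Lemma 3, the latter equals
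$$E(qX_j)-E(q)E(X_j\mid\chi=1)+o_P(\lambda),$$
uniformly in $j$. The subtraction of $A\mathbf e_1$ in (8) removes $E(qA)$ from the first coordinate. Lemma 1 therefore gives $\|E\{q(\Gamma-A\mathbf e_1)\}\|_\infty\le c(K)\lambda$ whp. Together with $\|E(q\tilde L)\|_\infty\le2\lambda$ and (A.15), this proves (8) for large $B$.

Finally, (A.10) gives $\sup_t|E\{q\hat\rho(t)\}|\lesssim\lambda+\epsilon=o(1/\log n)$, which proves (9). Hence $P_n(\mathcal G)\to1$.

**Part 3: expansion of the estimating function.** In Parts 3–5 we work on $\mathcal G$. Call a term *negligible* if it is $o_P(1)(n^{-1/2}+|a-\alpha|)$ uniformly in $a\in\mathcal A$. Put
$$J=E(qA),\qquad f_a=E\{Z(a)\mid X\},\qquad m_a=E\{Z(a)\mid L\},\qquad \hat m_a=\hat b_a'\tilde L.$$
The functions $Z(a)$, $f_a$ and $m_a$ are bounded and uniformly Lipschitz in $a$ on $|a-\hat\alpha|\le1$. By (A.8), $\|m_\alpha\|_{L^2}\le\|f_\alpha\|_{L^2}\lesssim\epsilon_\beta$ whp.

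We have $Z(a)-f_a=e^{(\hat\alpha-a)A}\{Y-E(Y\mid X)\}$. Expand the exponential in its power series, and bound each centred sample mean by its second moment. Since $|a-\hat\alpha|\le1/\log n$, (A.8) gives
$$\sup_{a\in\mathcal A}\big|\mathbb E_4[q\{Z(a)-f_a\}]-\mathbb E_4(qY^0)\big|=o_P(n^{-1/2}).$$
Moreover,
$$f_a-f_\alpha=-(a-\alpha)\big[\chi A+O\{|E(Y\mid X)|+1/\log n\}\big].$$
Up to a negligible term, it follows that
$$\Psi(a)=\mathbb E_4(qY^0)-J(a-\alpha)+\mathcal B(a),\qquad \mathcal B(a)=\mathbb E_4\{q(f_\alpha-\hat m_a)\}.\tag{A.16}$$

We next record two properties of (6). The vectors $\mathbb E_3\{\dot\pi\tilde LZ(a)\}$ and $\mathbb E_4(\dot\pi\tilde Lm_a)$ have the same mean given folds 1–2. By (A.1), whp they differ by at most $\lambda/2$ in maximum norm for all $a\in\mathcal A$. The objective (6) is then at least
$$\tfrac12\mathbb E_4\{\dot\pi(b'\tilde L-m_a)^2\}-\tfrac12\mathbb E_4(\dot\pi m_a^2)+\tfrac12\lambda\|b\|_1.$$
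It therefore has a minimizer. Comparison with $b=0$ gives
$$\mathbb E_4\{\dot\pi(\hat m_a-m_a)^2\}+\lambda\|\hat b_a\|_1\le\mathbb E_4(\dot\pi m_a^2)\le O_P(1)(\epsilon_\beta+|a-\alpha|)^2.\tag{A.17}$$
The optimality conditions give
$$\|\mathbb E_4\{\dot\pi\tilde L(m_a-\hat m_a)\}\|_\infty\le3\lambda/2.\tag{A.18}$$

**Part 4: $\mathcal B$ is negligible in case II.** By Lemma 4, $f_\alpha$ is within $O_P(\epsilon n^{-1/2})$ in $L^2$ of
$$\chi\{\hat\kappa e^{(\beta-\hat\beta)'L}-1\},$$
which is a function of $L$. Hence $\|f_\alpha-m_\alpha\|_{L^2}=o_P(n^{-1/2})$. Up to a negligible term, $\mathcal B(a)$ therefore equals
$$\mathbb E_4\{\chi(A-\pi)(m_\alpha-\hat m_a)\}+\mathbb E_4\{\chi(\pi-\hat\pi)(m_\alpha-m_a)\}+\mathbb E_4\{\chi(\pi-\hat\pi)(m_a-\hat m_a)\}.\tag{A.19}$$

Whp, $|\hat\delta'\tilde L|\lesssim\sqrt{\log n}$ for every subject in fold 4. The lower bound on $\mu'$ and (A.17) then give
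$$[\mathbb E_4\{\chi(m_a-\hat m_a)^2\}]^{1/2}\le O_P(u_n)(\epsilon+|a-\alpha|),\qquad u_n=e^{c\sqrt{\log n}}=n^{o(1)}.$$
The same bound holds with $m_\alpha$ in place of $m_a$.

The vector $\hat b_a$ uses fold 4 only through its covariates $L$. Condition on these and on folds 1–3. Hoeffding's inequality and a union bound over $\mathcal A$ bound the first term of (A.19) by
$$O_P\big(u_n\sqrt{\log n/n}\big)(\epsilon+|a-\alpha|).$$
This is negligible because $\epsilon$ decays polynomially. The second term is $o_P(1)|a-\alpha|$ by Lemma 1.

For the third term, write
$$\chi(\pi-\hat\pi)=\dot\pi\tilde L'(\delta-\hat\delta)+O[\chi\{\tilde L'(\delta-\hat\delta)\}^2].$$
By (A.18) and Cauchy–Schwarz, that term is at most
$$\tfrac32\lambda\|\hat\delta-\delta\|_1+O_P(s_\delta\lambda^2u_n)(\epsilon+|a-\alpha|)$$
in absolute value. This is negligible because $s_\delta\lambda^2=o(n^{-1/2})$.

**Part 5: $\mathcal B$ is negligible in case I.** Now $\epsilon_\beta^2=o(n^{-1/2})$. By (8), (A.15) and (A.1), $\|\mathbb E_4(q\tilde L)\|_\infty\lesssim\lambda$ whp. Thus $|\mathbb E_4(q\hat m_a)|\lesssim\lambda\|\hat b_a\|_1$, which is negligible by (A.17). Also, $(\mathbb E_4-E)(qf_\alpha)=O_P(\epsilon_\beta n^{-1/2})$. It remains to bound $E(qf_\alpha)$.

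Sub-Gaussianity gives $\|d_1-\Delta'X\|_{L^2}\lesssim\epsilon_\beta^2$, and hence $\|\bar d_1-\Delta'\bar X\|_\infty=O_P(\epsilon_\beta^2)$. By (A.8),
$$\|f_\alpha-E(Y\mid X)+\chi(\alpha-\hat\alpha)A\|_{L^2}=O_P(\epsilon_\beta^2).$$
Substituting these bounds into (A.9), and using (A.7), gives
$$E(qf_\alpha)=\Delta'E\{q(\Gamma-A\mathbf e_1)\}-\int\omega\,\frac{E\{q\hat\rho(1+d_1)\}}{1+\bar d_1}\,d\mathcal M_1+O_P(\epsilon_\beta^2).$$
By (8) and (A.15), the first term is $O_P(\lambda\|\Delta\|_1)=o_P(n^{-1/2})$. The ratio in the integral is predictable. By (9), (A.15) and (A.7), it is uniformly $O(1/\log n)$ whp on $\mathcal G$. The truncated form of (A.6) shows that the integral is $o_P(n^{-1/2})$.

**Part 6: conclusion.** On $\mathcal G$, (7) and (A.8) imply that $J$ and $E\{(qY^0)^2\}$ are at least $1/(2B)$ whp. Moreover, $qY^0$ has bounded fourth moment.

Since $|\hat\alpha-\alpha|=O_P(\epsilon)$, whp the grid $\mathcal A$ contains a point within $1/n$ of $\alpha+J^{-1}\mathbb E_4(qY^0)$. By (A.16) and Parts 4–5, $\Psi$ is $o_P(n^{-1/2})$ at that point. The same therefore holds at the minimizer $\check\alpha_{\rm E}$. Applying (A.16) again yields
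$$\check\alpha_{\rm E}-\alpha=J^{-1}\mathbb E_4(qY^0)+o_P(n^{-1/2}).\tag{A.20}$$
Chebyshev's inequality and (A.8) give $\hat\Sigma_{\rm E}^2=4J^{-2}E\{(qY^0)^2\}+o_P(1)$.

Given folds 1–3, the summands in (A.20) are independent, identically distributed and centred. Lyapunov's theorem gives conditional asymptotic normality on $\mathcal G$.

The event $\mathcal G$ is determined by folds 1–3. In case I, Part 1 gives the same conditional limit on its complement. In case II, its complement has probability tending to zero. This proves the first assertion of Theorem 1.

In case II, $\|q-\chi(A-\pi)\|_{L^4}=o_P(1)$ and $E(Y^0\mid X)=0$, so (A.20) implies (10). Finally, the sequence $P_n$ was arbitrary and $\Phi$ is continuous, which gives Corollary 1. $\square$

### A.4 Proof of Proposition 1

Let $\mathcal V$ be the span of the functions $\sigma_w^\Lambda$ with $1\le|w|\le2k$. It is finite-dimensional. Its elements are continuous, have bounded variation and vanish at zero. Every interval $[0,t]$ with $t>0$ has positive $d\Lambda_1$-measure, so no element of $\mathcal V$ equals 1 almost everywhere.

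Let $v$ be the projection of 1 onto $\mathcal V$ in $L^2(d\Lambda_1)$, and put
$$\omega^*=\frac{1-v}{\int(1-v)^2\,d\Lambda_1}.$$
Every term of the sum in $Q_{2k}(\omega^*,\Lambda)$ vanishes, and $\|\omega^*\|_v<\infty$.

For a Weibull pair, $\sigma_w^\Lambda$ is a multiple of $t^{x_w}$, where $x_w$ is the sum of the shapes indexed by the letters of $w$. Take a smooth probability density $\phi$ supported in $[\tau/3,2\tau/3]$, and let $(\mathcal Tf)(t)=\{tf(t)\}'$. Define
$$\omega^*\Lambda_1'=\prod_{1\le|w|\le2k}(1+x_w^{-1}\mathcal T)\,\phi.$$
Integration by parts gives
$$\int t^x\omega^*\,d\Lambda_1=\prod_{1\le|w|\le2k}(1-x/x_w)\int t^x\phi(t)\,dt.$$
This equals one at $x=0$ and zero at each $x_w$. The norm $\|\omega^*\|_v$ is bounded over compact parameter sets. $\square$

### A.5 Proof of Theorem 2

If the stated condition holds, then $\mathcal Q_n\subset\mathcal P_n^{\rm I}\cup\mathcal P_n^{\rm II}$ for a suitable $\iota_n\to0$, and Theorem 1 applies.

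For necessity we use mixtures over supports, as Cai and Guo (2017) did for linear regression. Work along a subsequence on which $(\bar s_\beta\wedge\bar s_\delta)\log p\gtrsim\sqrt n$. Put
$$s=\{(\bar s_\beta\wedge\bar s_\delta)-1\}\wedge\lfloor\sqrt n\rfloor,\qquad u^2=c_0\log p/n,$$
with $c_0>0$ chosen below. Then $su^2\to0$ and $\sqrt n\,su^2\gtrsim1$.

For $b\in\{0,1\}$ and a set $\mathcal S$ of $s$ coordinates, define a law $P_{b,\mathcal S}$ as follows. Let $A\sim\text{Bernoulli}(1/2)$ and $\Xi\sim N(0,I_p)$ be independent, and set
$$L=\Xi+buA1_{\mathcal S},\qquad W_1=\exp(u1_{\mathcal S}'\Xi),\qquad W_2=1,\qquad \Lambda_1(t)=\Lambda_2(t)=t/\tau.$$
Models (2)–(4) hold with
$$\alpha=-bsu^2,\qquad \beta=u1_{\mathcal S},\qquad \eta=0,\qquad \delta=b(-su^2/2,\ u1_{\mathcal S}')'.$$
Since $su^2\to0$, Proposition 1 shows that these laws belong to $\mathcal Q_n$ for large $K$ and $n$.

The follow-up record $o=(N_1,N_2)$ has the same marginal distribution under all these laws. Let $P_*$ make $A$, $L\sim N(0,I_p)$ and $o$ independent, keeping the marginals of $A$ and $o$.

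Given log relative risk $x$, the density of $o$ relative to its law at $x=0$ is
$$\psi_o(x)=\exp\{N_1(\tau)x-(e^x-1)(U\wedge\tau)/\tau\}.$$
It satisfies $|\psi_o'(x)|\lesssim e^{2|x|}$ and is bounded below on $|x|\le1$. The marginal density $f_*(o)$ is therefore bounded below.

Take two supports $\mathcal S,\mathcal S'$ with intersection $\mathcal J$. Put $v=|\mathcal J|u^2$ and $G=u\sum_{j\in\mathcal J}L_j$. Let $f(o\mid y)$ be the mean of $\psi_o(x)$ over $x\sim N(y,su^2-v)$.

Under $P_*$, the two likelihood ratios are independent given $(A,o,L_{\mathcal J})$. Each has conditional mean
$$\exp\{bA(G-v/2)\}\,f(o\mid G-bAv)/f_*(o).$$
A Gaussian change of measure then gives
$$E_*\Big(\frac{dP_{b,\mathcal S}}{dP_*}\frac{dP_{b,\mathcal S'}}{dP_*}\Big)=E_*\big[e^{bAv}\{1+\mathcal H(G+bAv)\}\big],$$
where $\mathcal H(y)$ is the chi-squared divergence of $f(\cdot\mid y)$ from $f_*$.

Now $f_*(o)=E\{f(o\mid G')\}$ with $G'\sim N(0,v)$. The bounds on $\psi_o$ therefore imply
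$$\mathcal H(y)\lesssim E\{(y-G')^2e^{4|y|+4|G'|}\}.$$
Since $v\le1$, the expected product of likelihood ratios is at most $e^{c_1v}$ for an absolute constant $c_1$.

Let $\bar P_b$ be the mixture of the $n$-sample laws $P_{b,\mathcal S}^n$ over uniformly chosen $\mathcal S$. The overlap $|\mathcal J|$ is hypergeometric. Its moment generating function is at most that of a binomial $(s,s/p)$ variable (Hoeffding, 1963, Theorem 4). Hence
$$1+\chi^2(\bar P_b,P_*^n)\le E\,e^{c_1nu^2|\mathcal J|}\le\exp(s^2p^{c_0c_1-1}).$$
We have $s^2\le n\le p^{1/(1+\nu)}$. If $c_0c_1<\nu/(1+\nu)$, both mixtures therefore approach $P_*^n$ in total variation.

Suppose that statistics as in the theorem exist, and put $T_b=\sqrt n(\tilde\alpha+bsu^2)/\tilde\Sigma$. Then $T_b$ is asymptotically standard normal under $\bar P_b$, and hence under $P_*^n$. So $E_*\{\Phi(T_1)-\Phi(T_0)\}\to0$.

On the other hand, $T_0$ and $\tilde\Sigma$ are tight under $P_*^n$, and $T_1-T_0\gtrsim1/\tilde\Sigma>0$. This implies $\liminf E_*\{\Phi(T_1)-\Phi(T_0)\}>0$, a contradiction. $\square$
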